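# A Short Proof of the Minimax Lower Bound for Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels collected by crowdsourcing are noisy, and it is important to know how accurately the true labels can be recovered from them. Imamura, Sato, and Sugiyama (2018) gave a lower bound on the minimax error rate of the Dawid and Skene (DS) model that holds for every class prior and all confusion matrices. Their proof uses Fano's inequality, the data processing inequality, and an estimate of mutual information. In this paper, we prove the same bound, with the same constants and no extra assumption, by applying Jensen's inequality once to one explicit random variable. The proof needs no lemma. A variant of the argument gives a second bound that does not decay with the number of tasks.

## 1. Introduction

Crowdsourcing is a common way to obtain training labels in machine learning. Since individual workers make mistakes, each task is shown to several of them and the answers are combined. The standard model of this process is due to Dawid and Skene (1979), who describe each worker by a confusion matrix. A basic question is how small the error rate of any combination rule can be.

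Imamura et al. (2018) answered this question with a lower bound whose main term $R(\rho,\pi)$ is the entropy of the class prior minus an average Kullback-Leibler (KL) divergence between rows of the confusion matrices. Their analysis leaves two issues. First, the proof is indirect. It passes from the error rate to a block error probability, then to a conditional entropy, and then to two mutual informations. None of these appears in the statement, and each passage needs its own inequality. Second, the bound has a factor $1/n$, where $n$ is the number of tasks, so it says little about large datasets.

Our main purpose is to resolve the first issue. We draw a second vector of true labels, independent of everything else, and use it to form a weighted likelihood ratio $Z$. Counting shows that $\mathbb E[Z]\le 2$, and the inequality $\mathbb E[\log Z]\le\log 2$ is the theorem.

To resolve the second issue, we form a similar ratio for one task at a time. This gives the lower bound $R(\rho,\pi)/(H(\rho)+e)$, where $H(\rho)$ is the entropy of the prior. This supplementary result is not used in the main proof.

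## 2. Related Work

**Table 1.** Earlier lower-bound arguments and the proof in Appendix A.

| | Inequalities used | Mutual information | Prior enters through |
|---|---|---|---|
| Imamura et al. (2018) | Markov, Fano, binary entropy bound, data processing, convexity of KL | ✓ | Entropy |
| Shortest textbook route | Markov, Fano, binary entropy bound, convexity of KL | ✓ | Entropy |
| Chen et al. (2016) | Data processing, Bernoulli KL bound | ✓ | Success rate of a blind guess |
| Gerchinovitz et al. (2020) | Convexity of KL, data processing, Bernoulli KL bound | – | Success rate of a blind guess |
| Majumdar (2023) | Donsker-Varadhan | ✓ | Exponential moment of the loss |
| This work | Jensen, once | – | Entropy |

Gao et al. (2016) found the exact exponent of the minimax error rate of the DS model as the number of workers grows, under regularity conditions on the confusion matrices. The bound of Imamura et al. (2018) is non-asymptotic and needs no such conditions.

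The simplest earlier route to that bound that we know is the textbook form of Fano's method (Yu, 1997; Cover and Thomas, 2006; Scarlett and Cevher, 2019). By conditioning on the data instead of the estimate, it can omit data processing. It still has two separate parts. One proves Fano's inequality, and the other bounds the mutual information by pairwise divergences.

General simplifications of Fano's method are of two kinds. The first reduces the problem to two Bernoulli distributions (Chen et al., 2016; Gerchinovitz et al., 2020). For a non-uniform prior, the resulting Fano inequalities involve the success rate of a guess made without informative data, and not the entropy required here. The second uses a change of measure with an exponential weight (Zhang, 2006; Majumdar, 2023). Theorem 5.1 of Majumdar (2023) is the closest to our argument. It leaves the mutual information to be bounded in a further step, and its prior term is also not the entropy.

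The devices in our proof are classical. The exponential weight comes from the work just cited. Comparing the true label with a weight concentrated at the estimate is how Gallager (1968, Section 4.3) proves Fano's inequality. The independent copy of the parameter is implicit in the pairwise KL bound of Yu (1997), and our use of Jensen's inequality is the usual proof of Gibbs' inequality. Our contribution is to combine them in one variable, so that one step replaces both parts of Fano's method and their intermediate quantities never arise.

Our second bound uses the task-by-task reduction of Assouad's method (see Yu, 1997), which Gao et al. (2016) also use. Birgé (2005) earlier removed the additive $\log 2$ from Fano's inequality for the maximal error probability, with uniform weights.

## 3. Dawid and Skene Model

We keep the notation of Imamura et al. (2018). There are $n$ tasks, $m$ workers, and $K\ge2$ classes, and $[K]=\{1,\dots,K\}$. Task $i$ has ground truth $G_i\in[K]$, and worker $j$ gives it the label $X_{i,j}\in[K]$. The confusion matrix $\pi^j$ is row-stochastic, and $\pi^j_{g,k}$ is the probability that worker $j$ answers $k$ on a task of class $g$. The class prior $\rho$ is a probability vector on $[K]$. Both $\rho$ and $\pi^j$ may have zero entries.

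For $a\in[K]^n$ and $x\in[K]^{n\times m}$, put

$$
p(a)=\prod_{i=1}^n\rho_{a_i},\qquad
p(x\mid a)=\prod_{i=1}^n\prod_{j=1}^m\pi^j_{a_i,x_{i,j}} .
$$

An estimator is a map $\hat G:[K]^{n\times m}\to[K]^n$, which may depend on $\rho$ and $\pi$.

Both of our proofs bound the error averaged over a prior that does not depend on the estimator. They therefore extend to randomized estimators, by conditioning on the random seed. They also cover missing labels when tasks are assigned independently of $(G,X)$, because an estimator with access to all labels can discard the unassigned ones.

## 4. Minimax Error Analysis

The loss is the fraction of misclassified tasks,

$$
\mathscr L(\hat G,G)=\frac1n\sum_{i=1}^n\delta(\hat G_i\ne G_i),
$$

where $\delta(\cdot)$ equals $1$ if its argument holds and $0$ otherwise. Using natural logarithms, define

$$
H(\rho)=-\sum_{g=1}^K\rho_g\log\rho_g,\qquad
\mathrm{KL}(\pi^j_{g*}\|\pi^j_{g'*})=\sum_{k=1}^K\pi^j_{g,k}\log\frac{\pi^j_{g,k}}{\pi^j_{g',k}},
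$$

$$
R(\rho,\pi)=H(\rho)-\sum_{j=1}^m\sum_{g=1}^K\sum_{g'=1}^K\rho_g\rho_{g'}\,\mathrm{KL}(\pi^j_{g*}\|\pi^j_{g'*}).
$$

Terms of weight zero are omitted. A divergence may be $+\infty$, so $R(\rho,\pi)$ may be $-\infty$. We write $\mathbb E_G$ for the expectation over $X$ when the ground truth $G$ is fixed.

We need only the following assumption.

**Assumption 1.** Given $G$, the labels $X$ have distribution $p(\cdot\mid G)$.

The main theorem is as follows.

**Theorem 1** (Imamura et al., 2018, Theorem 1). *If Assumption 1 holds, then*

$$
\inf_{\hat G}\sup_{G\in[K]^n}\mathbb E_G[\mathscr L(\hat G,G)]\ \ge\ \frac1{n\log K}\left(R(\rho,\pi)-\frac{\log2}{n}\right).
$$

The complete proof is in Appendix A. Its idea is that each term of the theorem is an expected logarithm. If $G$ and $G'$ are independent draws from the prior, then $1/p(G)$ gives the entropy, $p(X\mid G')/p(X\mid G)$ gives the divergences, and $K^{-n^2\mathscr L}$ gives the error rate. We take $Z$ to be the product of these three factors. Its denominator is the joint probability of $(G,X)$, which cancels when we compute $\mathbb E[Z]$.

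Treating the tasks separately removes both the factor $1/n$ and the term involving $\log 2$.

**Theorem 2.** *If Assumption 1 holds, then*

$$
\inf_{\hat G}\sup_{G\in[K]^n}\mathbb E_G[\mathscr L(\hat G,G)]\ \ge\ \frac{R(\rho,\pi)}{H(\rho)+e}.
$$

The proof is in Appendix B. Both theorems are informative only when $R(\rho,\pi)>0$. In that case Theorem 2 is the stronger one for every $n\ge5$, because $H(\rho)+e\le\log K+4\log2\le5\log K$.

Fano's method uses $R(\rho,\pi)$ only as a lower bound on the conditional entropy per task. Theorem 2 becomes false if $R(\rho,\pi)$ is replaced by that entropy. To see this, take two equally likely classes and one worker who errs with probability $\varepsilon$. Copying the worker gives error rate $\varepsilon$, while the conditional entropy is at least $\varepsilon\log(1/\varepsilon)$, which is not $O(\varepsilon)$ as $\varepsilon\to0$. Working directly with likelihood ratios thus keeps information that the passage through conditional entropy loses.

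## 5. Worker Clustering Model

In the worker clustering model of Imamura et al. (2018), worker $j$ belongs to a cluster $\ell_j\in[L]$, and all workers in cluster $l$ share a confusion matrix $\Lambda^l$. For fixed memberships, Assumption 1 holds with $\pi^j=\Lambda^{\ell_j}$. If cluster $l$ contains $m_l$ workers, both theorems therefore apply with

$$
R(\rho,\pi)=H(\rho)-\sum_{l=1}^Lm_l\sum_{g=1}^K\sum_{g'=1}^K\rho_g\rho_{g'}\,\mathrm{KL}(\Lambda^l_{g*}\|\Lambda^l_{g'*}).
$$

## 6. Conclusions

We proved the minimax lower bound of Imamura et al. (2018) in full from two expectations and one use of Jensen's inequality. The same kind of computation, made for a single task, gave a bound that does not decay with the number of tasks. Both bounds hold for arbitrary class priors and confusion matrices, including those of the worker clustering model.

## A. Proof of Theorem 1

*Proof.* We may assume that $R(\rho,\pi)$ is finite. Fix an estimator $\hat G$. Draw $G$ from $p(\cdot)$, draw $X$ from $p(\cdot\mid G)$, and draw $G'$ from $p(\cdot)$ independently of both. The average error $r=\mathbb E[\mathscr L(\hat G(X),G)]$ is at most the worst-case error, so it suffices to bound $r$. Define

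$$
Z=\frac{p(X\mid G')}{p(G)\,p(X\mid G)}\;K^{-n^2\mathscr L(\hat G(X),G)},
$$

which is almost surely positive because $R(\rho,\pi)$ is finite.

First, by the definitions of $H$ and $\mathrm{KL}$,

$$
\mathbb E[\log Z]
=\sum_{i=1}^n\mathbb E\Bigg[-\log\rho_{G_i}-\sum_{j=1}^m\log\frac{\pi^j_{G_i,X_{i,j}}}{\pi^j_{G'_i,X_{i,j}}}\Bigg]-n^2r\log K
=nR(\rho,\pi)-n^2r\log K .
$$

Second, $(G,G',X)$ takes the value $(a,b,x)$ with probability $p(a)\,p(x\mid a)\,p(b)$. Cancelling the denominator of $Z$, and then extending the sum to triples of probability zero, gives

$$
\mathbb E[Z]\le\sum_{b,x}p(b)\,p(x\mid b)\sum_{a\in[K]^n}K^{-n^2\mathscr L(\hat G(x),a)}\le2 .
$$

Indeed, $a=\hat G(x)$ contributes $1$ to the inner sum, and each of the other $K^n-1$ vectors has loss at least $1/n$ and contributes at most $K^{-n}$.

Finally, Jensen's inequality $\mathbb E[\log Z]\le\log\mathbb E[Z]$ gives $nR(\rho,\pi)-n^2r\log K\le\log2$. Solving for $r$ proves the theorem. ∎

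## B. Proof of Theorem 2

*Proof.* We may assume that $R(\rho,\pi)>0$. Below, $g$ and $h$ range over the support of $\rho$. Then $0<\rho_g<1$, and $D_{g,h}=\sum_j\mathrm{KL}(\pi^j_{g*}\|\pi^j_{h*})$ is finite. Put

$$
u_g=\rho_g^{-1/(1-\rho_g)},\qquad
\nu_g=\frac{\rho_g\,(e-\log\rho_g)}{H(\rho)+e}.
$$

The $\nu_g$ are positive and sum to one. Also $\rho_gu_g\le e$, because $\log t\le t-1$ gives

$$
\log(\rho_gu_g)=\frac{\rho_g}{1-\rho_g}\log\frac1{\rho_g}\le1 .
$$

Draw $G_1,\dots,G_n$ independently from $\nu$, and draw $X$ from $p(\cdot\mid G)$. Fix an estimator $\hat G$ and a task $i$, and let $\varepsilon_g=\mathbb P(\hat G_i\ne g\mid G_i=g)$.

First, for $g\ne h$, define on the event $G_i=g$ the almost surely positive variable

$$
W=u_g^{\,\delta(\hat G_i=g)}\prod_{j=1}^m\frac{\pi^j_{h,X_{i,j}}}{\pi^j_{g,X_{i,j}}}.
$$

The labels of the other tasks are independent of $G_i$ and the labels of task $i$ taken together. Hence the product is the likelihood ratio of $X$ under $G_i=h$ against $G_i=g$. Computing as in Appendix A, we get

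$$
\begin{aligned}
\mathbb E[\log W\mid G_i=g]&=(1-\varepsilon_g)\log u_g-D_{g,h},\\
\mathbb E[W\mid G_i=g]&\le\mathbb E\big[u_g^{\,\delta(\hat G_i=g)}\mid G_i=h\big]\le1+u_g\,\mathbb P(\hat G_i=g\mid G_i=h).
\end{aligned}
$$

Since $\log W\le W-1$, it follows that

$$
(1-\varepsilon_g)\log u_g-D_{g,h}\le u_g\,\mathbb P(\hat G_i=g\mid G_i=h).
$$

Second, multiply by $\rho_g\rho_h$ and sum over ordered pairs $g\ne h$. On the left, use $\sum_{h\ne g}\rho_h\log u_g=\log(1/\rho_g)$. On the right, use $\rho_gu_g\le e$ and $\sum_{g\ne h}\mathbb P(\hat G_i=g\mid G_i=h)\le\varepsilon_h$. This gives

$$
R(\rho,\pi)-\sum_g\varepsilon_g\,\rho_g\log\frac1{\rho_g}\le e\sum_h\rho_h\varepsilon_h .
$$

Finally, by the definition of $\nu$, this inequality reads

$$
\frac{R(\rho,\pi)}{H(\rho)+e}\le\sum_g\nu_g\varepsilon_g=\mathbb P(\hat G_i\ne G_i).
$$

Averaging over $i$ gives the same lower bound for the average error under $\nu$, and hence for the worst-case error. ∎
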